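# Minimax Regret of Contextual Linear Partial Monitoring for Every Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning against a class of policies when losses are linear and each action reveals only a linear function of the loss vector. The model contains linear bandits on arbitrary action sets, semi-bandits and feedback graphs. We determine the minimax regret against adaptive adversaries for every action set, feedback structure and policy class. The answer is a Littlestone dimension in which each node is weighted by the time needed to compare its two labels. In dimension $d$, our bounds match within a factor $O(d\log^3T)$ under Gaussian observation noise and $O(d^{3/2}\log^3T)$ without noise. For Hölder classes with entropy exponent $p$, the regret exponent of linear bandits on the sphere is $\max\{\frac{p+2}{p+4},\frac{p}{p+1}\}$, and the four known regimes of finite linear games become five.

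## 1 Introduction

A learner who adapts decisions to a context rarely sees what the other decisions would have cost. Its regret then depends on the richness of the policy class and on the cost of acquiring information. Each difficulty has its own theory.

Under full information, the sequential fat-shattering dimension determines the minimax regret of every class up to logarithmic factors [20]. Under partial feedback and without contexts, observability conditions sort finite games into the regimes $0$, $\sqrt T$, $T^{2/3}$ and $T$ [4, 17].

A characterization covering both difficulties has been missing. The general upper and lower bounds for adversarial decision making differ by a term involving the logarithm of the number of decisions [14]. For a nonparametric policy class, this term is polynomial in the horizon. Chaining has improved the upper bounds in particular feedback models [6, 8, 13], but those works leave polynomial gaps.

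In this paper, we give such a characterization for linear partial monitoring. The *comparison time* of two decisions is the number of rounds needed to estimate their loss difference to accuracy $\varepsilon$ while playing, on average, within $\varepsilon$ of their midpoint. The *comparison dimension* $W_\varepsilon(\Pi)$ adds these times along the branches of a shattered tree. We prove that average regret of order $\varepsilon$ is attainable precisely when $T$ exceeds $W_\varepsilon(\Pi)$, up to the factors in the abstract.

The upper bound uses a single experimental design to explore for all scales of a chaining tree. The lower bound uses an adversary who subtracts the learner's posterior mean from the loss, so that the learner cannot profit from what it has learned.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model and the dimension. Section 4 gives the algorithm, the main theorem and explicit rates. Section 5 states a master theorem for trees of experts, and Section 6 derives both halves of the main theorem. The longer proofs are in the appendix.

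## 2 Related literature

Cesa-Bianchi et al. [8] introduced hierarchies of experts for nonparametric learning with partial feedback. Their bound for Lipschitz policies and convex bandit losses is $\tilde O(T^{(p+1)/(p+2)})$, and only their full-information rate has a matching lower bound. For finitely many arms, Foster and Krishnamurthy [13] obtained the exponent $\max\{\frac{p+2}{p+4},\frac p{p+1}\}$. Bibaut et al. [6] obtained $\tilde O(\sqrt T)$ for $p<1$ with i.i.d. data. Eldowa and Gaillard [11] recently treated two-point feedback.

Linear partial monitoring goes back to [19]. Kirschner et al. [17] classified its finite stochastic games, Di Gennaro et al. [10] studied the nonstochastic version, and Alon et al. [1] classified feedback graphs. These results do not determine the dependence on a nonparametric policy class.

Several of our tools have precedents. Comparison times are Bayesian $c$-optimal design values. Littlestone trees with weighted nodes appear in realizable regression [2], and our experts follow [5, 20]. The design step is a log-determinant barrier as in [12]. The update combines the ideas of [7, 9] with an exploration bonus as in [3]. Girard et al. [15] control both the clipping bias and the chained fluctuations of importance-weighted estimates through the variance of the weights, and Lemma 5.5 plays a similar role for ridge estimates. Masking a signal by random loss vectors is standard in bandit lower bounds [21].

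## 3 Problem Setup

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $T\ge2$. The context space $\mathcal X$ is countable, which only serves to avoid measurability questions. Each context $x$ has a known compact set $\mathcal A_x$ of actions. An action is a pair $a=(z_a,S_a)$ with $z_a\in B$, $S_a\in\mathbb R^{d\times d}$ and $\|S_a\|_{\rm op}\le1$.

At round $t$, an adversary who has seen all past actions and observations picks $x_t\in\mathcal X$ and $\ell_t\in B$. The learner sees $x_t$, draws $a_t\in\mathcal A_{x_t}$, suffers $\langle z_{a_t},\ell_t\rangle$, and observes only
$$y_t=S_{a_t}\ell_t+g_t .$$
In the *Gaussian model*, the $g_t$ are independent $N(0,I)$ vectors. In the *noiseless model*, $g_t=0$. Only the kernel of $S_a$ matters there, so we take each $S_a$ to be an orthogonal projection.

A policy maps each $x$ to a point of $\mathcal Z_x:=\operatorname{conv}\{z_a:a\in\mathcal A_x\}$, the mean action of a randomized rule. For a nonempty class $\Pi$,
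$$\mathrm{Regret}_T:=\sup_{\pi\in\Pi}\sum_{t=1}^T\langle z_{a_t}-\pi(x_t),\ell_t\rangle,\qquad \mathcal R_T(\Pi):=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\,\mathrm{Regret}_T .$$
No realizability is assumed. Full information is the case $S_a=I$. Linear bandits on the sphere have $\|z_a\|=1$ and $S_a=z_az_a^\top$. A feedback graph has $z_a=e_a$, with $S_a$ the projection onto the coordinates that $a$ observes. In the noiseless model, John's theorem reduces any origin-symmetric convex body of losses to $B$ at the cost of a factor $\sqrt d$.

A *design* at $x$ is a distribution $Q$ on $\mathcal A_x$. Its mean and information matrix are
$$m(Q):=\mathbb E_{a\sim Q}\,z_a,\qquad V(Q):=\mathbb E_{a\sim Q}\,S_a^\top S_a .$$
The set $\mathcal K_x$ of pairs $(m(Q),V(Q))$ is compact and convex. We omit $x$ when it is clear.

**Definition 3.1 (Comparison time).** Fix $\varepsilon>0$. Two points $u,v\in\mathcal Z_x$ are *$n$-close* if some design $Q$ at $x$ satisfies
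$$\Big\|m(Q)-\frac{u+v}2\Big\|\le\varepsilon,\qquad (u-v)(u-v)^\top\preceq\varepsilon^2\big(I+nV(Q)\big).\tag{1}$$
Their comparison time $N_\varepsilon(u,v)$ is the least such integer $n\ge0$, or $\infty$ if there is none.

To interpret (1), put a standard Gaussian prior on a fixed $\ell$. After $n$ noisy observations in proportions $Q$, the posterior standard deviation of $\langle u-v,\ell\rangle$ is at most $\varepsilon$.

Closeness is monotone in $n$, and $0$-closeness means $\|u-v\|\le\varepsilon$. Moreover, **the set of $n$-close pairs is convex**: mix the designs and apply Jensen's inequality to the left side of the matrix inequality.

**Definition 3.2 (Comparison dimension).** Consider a finite binary tree, not necessarily balanced. Each internal node carries a context $x$, and its two outgoing edges carry labels $u,v\in\mathcal Z_x$. The tree is *$\rho$-shattered* by $\Pi$ if, for every root-to-leaf path, some $\pi\in\Pi$ has $\pi(x)$ within distance $\rho$ of the chosen label at every node of the path. Give each internal node the weight $N_\varepsilon(u,v)$, and set
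$$W_\varepsilon(\Pi):=\sup_{(\varepsilon/100)\text{-shattered trees}}\ \ \min_{\text{paths}}\ \ \sum_{\text{nodes on the path}}N_\varepsilon(u,v).$$
The *critical radius* is $\varepsilon_T:=\sup\{\varepsilon>0:W_\varepsilon(\Pi)\ge T\}$, with $\sup\emptyset=0$.

## 4 Chained Exploration by Design

The algorithm runs on a finite rooted tree whose leaves have depth $H:=\lceil\log_2T\rceil$. Section 6.1 constructs this tree from $\Pi$. At round $t$, the contexts $x_1,\dots,x_t$ determine a nonempty set of *alive* leaves, and an advice $q_t^c\in\mathcal Z_{x_t}$ for each alive leaf $c$. Dead leaves stay dead. A node is alive if some leaf below it is alive.

Given $\varepsilon\le1/d$, set
$$n_i:=2^{H-i},\qquad \eta_i:=\frac1{20H\varepsilon n_i},\qquad \beta_i:=1-\frac{i+3/4}{H},\qquad\lambda:=\frac{\varepsilon}{8T}.$$

> **Algorithm 1.** Give every node $c$ the weight $\omega_1(c)=1$. For $t=1,\dots,T$:
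>
> 1. **Aggregate.** For each alive internal node $\nu$, let $w_t(c)\propto\omega_t(c)$ be a distribution on its alive children, and set $q_t^\nu=\sum_cw_t(c)q_t^c$. Let $q_t$ be the value at the root.
> 2. **Explore.** Let $((m_t,V_t),\theta_t)$ be a saddle point of
> $$\max_{(m,V)\in\mathcal K_{x_t}}\ \min_{\theta\in B}\ \ \varepsilon\log\det(\lambda I+V)-\langle\theta,m-q_t\rangle .$$
> Set $\psi_t(v):=\varepsilon d+\langle\theta_t,v-m_t\rangle$. Draw $a_t$ from a design with moments $(m_t,V_t)$, and observe $y_t$.
> 3. **Update.** For each alive node $\nu$ of depth $i<H$ and each alive child $c$, set
> $$\Delta=q_t^\nu-q_t^c,\qquad b=\varepsilon+\tfrac12\big(\psi_t(q_t^\nu)+\psi_t(q_t^c)\big),\qquad\tau=\frac{n_ib}\varepsilon,\qquad R=(I/\tau+V_t)^{-1},$$
> $$r_t(c)=\langle S_{a_t}R\Delta,\ y_t-\beta_iS_{a_t}\theta_t\rangle,\qquad \omega_{t+1}(c)=\omega_t(c)\big(1+\eta_ir_t(c)+\eta_i^2r_t(c)^2\big).$$

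The affine function $\psi_t$ measures how poorly the current design serves a given decision. The score $r_t(c)$ is a ridge estimate of the advantage of a child over its parent, with a bonus for poorly served children.

### 4.1 Main regret bound

**Theorem 4.1.** There is a universal constant $C$ such that the following hold for every game and every class $\Pi$.

(i) If $\varepsilon\le1/d$ and $W_\varepsilon(\Pi)<T$, then in either model, for every $\delta\in(0,1)$, Algorithm 1 satisfies with probability at least $1-\delta$
$$\mathrm{Regret}_T\le C\varepsilon T\log^2T\,\Big(d\log\frac2\varepsilon+\log\frac T\delta\Big)+\sqrt{2T\log(2/\delta)} .$$

(ii) If $W_\varepsilon(\Pi)\ge T$, then $\mathcal R_T(\Pi)\ge s\varepsilon T/24$. Here $s=1/6$ in the Gaussian model and $s=1/(36\sqrt d)$ in the noiseless model.

(iii) The critical radius determines the minimax regret:
$$\frac{s}{24}\,T\varepsilon_T\ \le\ \mathcal R_T(\Pi)\ \le\ Cd\log^3T\,(T\varepsilon_T+1).$$

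The theorem needs no observability, curvature or entropy assumption.

**On the factor $d$.** Consider constant policies for Gaussian linear bandits on the sphere. The root label fixes the policy within $\varepsilon/100$, so only the root of a shattered tree can have positive weight. That weight is at most $\lceil4/\varepsilon^2\rceil$ by Appendix D.3, so $T\varepsilon_T=O(\sqrt T)$. The regret is $\Omega(d\sqrt T)$ for $T\ge d^2$ [18, Theorem 24.2]. Hence the factor $d$ in the upper bound cannot be removed.

### 4.2 Discussion of nonparametric classes

For the rest of this section the game does not depend on $x$. Implied constants may depend on the game and the class.

**Condition 4.2 (Entropy exponent).** Let $\mathrm{fat}_h(\Pi)$ be the largest depth of a complete $(h/4)$-shattered tree whose sibling labels are more than $h$ apart. For some $p>0$, we have $\mathrm{fat}_h(\Pi)\lesssim h^{-p}$ for all $h\in(0,2]$.

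The condition holds if the sup-norm metric entropy is $O(h^{-p})$, because the policies at the leaves are $h/2$-separated. Our main example is the *Hölder class*: the maps $[0,1]^k\to\mathcal Z$ with $C^\alpha$ norm at most $2$, restricted to rational points. It has $p=k/\alpha$ [22, Theorem 2.7.1].

Define the modulus $\bar N_\varepsilon(h):=\sup\{N_\varepsilon(u,v):\|u-v\|\le h\}$, and let
$$\Omega_\varepsilon:=\sup_{\varepsilon\le h\le2}h^{-p}\bar N_\varepsilon(h).$$

**Proposition 4.3 (From entropy to comparison dimension).** Let $\varepsilon\le1$. Under Condition 4.2, $W_\varepsilon(\Pi)\lesssim\Omega_\varepsilon\log(2/\varepsilon)$. For the Hölder class, also $W_\varepsilon(\Pi)\gtrsim\Omega_\varepsilon$.

If $\Omega_\varepsilon\asymp\varepsilon^{-\kappa}$, Theorem 4.1 therefore gives regret $\tilde O(T^{1-1/\kappa})$ under Condition 4.2, with a matching lower bound for the Hölder class.

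### 4.3 Discussion of the feedback and the action set

Suppose first that there are finitely many actions, so $\mathcal Z$ is a polytope. For a face $E$, let $\operatorname{lin}(E)$ be its direction space. Let $O(E)$ be the span of the rows of all $S_a$ with $z_a\in E$. We call the game

- *vertex observable* if $\operatorname{lin}(\mathcal Z)\subseteq O(E)$ for every vertex $E$;
- *locally observable* if $\operatorname{lin}(E)\subseteq O(E)$ for every edge $E$;
- *globally observable* if $\operatorname{lin}(\mathcal Z)\subseteq O(\mathcal Z)$.

Each property implies the next. The last two are the usual notions [17].

**Corollary 4.4 (Five regimes).** For a finite game and the Hölder class, the minimax regret is, up to logarithmic factors, given by the first row that applies. The upper bounds hold for every class satisfying Condition 4.2.

| Game | Order of $\bar N_\varepsilon(h)$ | $\mathcal R_T(\Pi)$ |
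|---|---|---|
| $\mathcal Z$ is a point | $0$ | $0$ |
| vertex observable | $h^2/\varepsilon^2$ | $T^{\max\{1/2,\ 1-1/p\}}$ |
| locally observable | $h/\varepsilon^2$ | $T^{\max\{1/2,\ p/(p+1)\}}$ |
| globally observable | $h^2/\varepsilon^3$ | $T^{\max\{2/3,\ p/(p+1)\}}$ |
| otherwise | $\infty$ | $T$ |

The classical $\sqrt T$ regime thus splits in two once $p>1$. For example, deleting a single edge from the complete feedback graph changes the exponent. Once $p\ge2$, local and global observability give the same exponent.

Curved action sets produce a rate that no finite game has.

**Corollary 4.5 (Linear bandits).** Consider any compact game with at least bandit feedback, meaning $z_az_a^\top\preceq S_a^\top S_a$. Under Condition 4.2,
$$\mathcal R_T(\Pi)=\tilde O\Big(T^{\max\{\frac{p+2}{p+4},\ \frac p{p+1}\}}\Big).$$
This exponent is exact for the Hölder class and linear bandits on the sphere in dimension $d\ge2$.

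With bandit feedback, every fixed finite action set allows $\tilde O(\sqrt T)$ regret for $p\le1$. On the sphere this fails for every $p>0$, however smooth the policies are.

## 5 A master theorem for trees of experts

The analysis of Algorithm 1 uses only two properties of its tree.

**Condition 5.1 (Nested closeness).** At every round, any two alive leaves below a node of depth $i$ give $n_i$-close advice.

**Condition 5.2 (Growth).** For some $L\ge0$, there are at most $\exp(2^{i+1}L)$ nodes of depth $i$.

**Theorem 5.3.** Under these conditions, with probability at least $1-\delta$, every leaf $c$ alive at round $T$ satisfies
$$\sum_{t=1}^T\langle m_t-q_t^c,\ell_t\rangle\le\varepsilon T\Big(d+7H+480H^2\big(L+\log(2H/\delta)\big)\Big).$$

The proof, in Appendix B, rests on two lemmas. Write $\mathbb E_t$ for expectation given the past and $(x_t,\ell_t)$.

**Lemma 5.4 (Exploration).** For all $(m',V')\in\mathcal K_{x_t}$,
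$$\varepsilon\operatorname{tr}\big((\lambda I+V_t)^{-1}V'\big)\le\psi_t(m').$$
Moreover, $0\le\psi_t\le3$ on $\mathcal Z_{x_t}$, and $\psi_t(q_t)+\|m_t-q_t\|=\varepsilon d$.

**Lemma 5.5 (Bias and variance).** Under Condition 5.1, in the notation of step 3,
$$\big|\mathbb E_tr_t(c)-\langle\Delta,\ell_t-\beta_i\theta_t\rangle\big|\le3\varepsilon,\qquad \mathbb E_tr_t(c)^2\le10\,\varepsilon n_ib .$$

The variances at all depths are thus controlled by the same affine function $\psi_t$. The bonuses $\beta_i$ make these terms telescope, leaving only $\psi_t(q_t)\le\varepsilon d$.

## 6 Regret analysis

### 6.1 Construction of the tree

Assume $W_\varepsilon(\Pi)<T$. For each $x$, fix and enumerate an $(\varepsilon/100)$-net of $\mathcal Z_x$ with at most $M:=(1+200/\varepsilon)^d$ points. Round each $\pi$ to a net-valued policy $\tilde\pi$, and call the resulting class $\tilde\Pi$. Let $L:=\log(1+TM)$.

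**Lemma 6.1 (Set-valued experts).** For each $0\le i\le H$ there is a family $\mathcal E_i$ of at most $\exp(2^iL)$ experts, with $|\mathcal E_0|=1$, such that:

(a) given $x_1,\dots,x_t$, each expert outputs a set of pairwise $(n_i-1)$-close net points of $\mathcal Z_{x_t}$;

(b) for every $\tilde\pi$ and every context sequence, some expert's set contains $\tilde\pi(x_t)$ at all rounds.

*Proof.* For nonempty $U\subseteq\tilde\Pi$, let $D(U)$ be the largest depth of a complete tree that is $0$-shattered by $U$ and has all weights at least $n_i$. Put $D(\emptyset)=-1$. Such a tree is $(\varepsilon/100)$-shattered by $\Pi$. Hence $n_iD(\tilde\Pi)<T\le2^H$, that is, $D(\tilde\Pi)<2^i$.

Let $U_{x\to v}:=\{\tilde\pi\in U:\tilde\pi(x)=v\}$ and
$$C(U,x):=\{v:D(U_{x\to v})=D(U)\ge0\}.$$
Any two points of $C(U,x)$ are $(n_i-1)$-close. Otherwise, joining their trees under a new root would give depth $D(U)+1$.

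An expert is a list of fewer than $2^i$ pairs $(t,j)$ with distinct rounds $t\le T$ and indices $j\le M$. It starts with $U=\tilde\Pi$. At an unlisted round it outputs $C(U,x_t)$. At a listed round it outputs $\{v\}$, where $v$ is the $j$-th net point (the first if there is no $j$-th), and replaces $U$ by $U_{x_t\to v}$. This gives (a) and the size bound.

For (b), proceed through the rounds, listing $t$ and the index of $\tilde\pi(x_t)$ whenever $\tilde\pi(x_t)\notin C(U,x_t)$. Each entry keeps $\tilde\pi$ in $U$ and lowers $D(U)$. So there are fewer than $2^i$ entries. ∎

*Proof of Theorem 4.1(i) and the upper bound in (iii).* Take the nodes of depth $i$ to be the tuples in $\mathcal E_0\times\dots\times\mathcal E_i$. A leaf stays alive as long as the sets of its $H+1$ experts intersect, and its advice is the first net point in the intersection. Lemma 6.1 gives Conditions 5.1 and 5.2.

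By (b), each $\pi$ has a leaf $c$ that stays alive and whose sets contain $\tilde\pi(x_t)$. Since $n_H-1=0$, part (a) gives $\|q_t^c-\pi(x_t)\|\le2\varepsilon$. Theorem 5.3 yields, with probability at least $1-\delta/2$,
$$\sup_{\pi\in\Pi}\sum_t\langle m_t-\pi(x_t),\ell_t\rangle\le C\varepsilon T\log^2T\,\Big(d\log\frac2\varepsilon+\log\frac T\delta\Big).\tag{2}$$
The remaining term $\sum_t\langle z_{a_t}-m_t,\ell_t\rangle$ is a martingale. The Azuma–Hoeffding inequality gives (i).

For (iii), take $\varepsilon=\max\{2\varepsilon_T,1/T\}$, so that $W_\varepsilon(\Pi)<T$. If $\varepsilon>1/d$, the trivial bound $2T\le2d\varepsilon T$ suffices. Otherwise take expectations in (2) with $\delta=1/T$. The left side is always at most $2T$, and the martingale has mean zero. ∎

### 6.2 A matching adversary

A long comparison time gives a loss direction $\phi$ that separates the two labels, and a second direction $\theta$ that charges the learner for observing $\phi$.

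**Lemma 6.2 (Dual certificate).** Suppose $N_\varepsilon(u,v)\ge n\ge2$, and let $\bar z=(u+v)/2$. There are $\phi,\theta\in B$ such that $\langle\phi,u-v\rangle=\varepsilon$ and
$$\langle\theta,z_a-\bar z\rangle\ge\frac{\varepsilon n}2\|S_a\phi\|^2-\varepsilon\qquad\text{for all }a\in\mathcal A_x .\tag{3}$$

**Proposition 6.3 (One phase).** Suppose $1\le n\le N_\varepsilon(u,v)$, with $n$ finite. There is an adversary for $n$ rounds at context $x$ such that every learner satisfies
$$\mathbb E\Big[\sum_{t=1}^n\langle z_{a_t},\ell_t\rangle-\min\{\langle u,\Lambda\rangle,\langle v,\Lambda\rangle\}-\frac\varepsilon{100}\|\Lambda\|\Big]\ge\frac{s\varepsilon n}{24},\qquad\Lambda:=\sum_{t=1}^n\ell_t .\tag{4}$$

Both statements are proved in Appendix C.

*Proof of Theorem 4.1(ii) and the lower bound in (iii).* Take an $(\varepsilon/100)$-shattered tree whose paths all have weight at least $T$, and start at its root. At each node, let $n$ be the smaller of its weight and the number of rounds left. If $n=0$, move to either child. Otherwise run Proposition 6.3 with fresh randomness, then follow the label with the smaller loss against $\Lambda$.

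The phase lengths sum to $T$. A policy realizing the final path is within $\varepsilon/100$ of each chosen label. The regret against it is therefore at least the sum over phases of the bracket in (4). Applying (4) conditionally on the start of each phase proves (ii). Taking the supremum over $\varepsilon$ completes (iii). ∎

## 7 Conclusion

One weighted Littlestone dimension describes the minimax regret of contextual linear partial monitoring for every policy class. The feedback and the action set enter only through pairwise comparison times, which are often easy to compute.

Three questions remain. Our lower bound uses adaptivity, so it does not determine the expected regret against oblivious adversaries. Our loss sets are symmetric, so classical matrix games with a simplex of outcomes are not covered in general. Finally, the algorithm is explicit but not computationally efficient.

## Appendix

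Appendices A and B prove the master theorem. Appendix C completes the lower bound, and Appendix D computes the rates of Section 4.

## A Exploration and estimation

*Proof of Lemma 5.4.* The objective in step 2 is continuous, concave in $(m,V)$ and linear in $\theta$. Both sets are compact and convex, so a saddle point exists.

Let $G=(\lambda I+V_t)^{-1}$. First-order optimality in $(m,V)$ gives
$$\varepsilon\operatorname{tr}\big(G(V'-V_t)\big)\le\langle\theta_t,m'-m_t\rangle .$$
Since $\operatorname{tr}(GV_t)\le d$, this proves the first claim, and hence $\psi_t\ge0$ on $\mathcal Z_{x_t}$. Also $\psi_t\le\varepsilon d+2\le3$. Optimality in $\theta$ gives $\langle\theta_t,m_t-q_t\rangle=\|m_t-q_t\|$, which is the last claim. ∎

*Proof of Lemma 5.5.* The pair $(q_t^\nu,q_t^c)$ is a convex combination of pairs of advice from alive leaves below $\nu$. By convexity it is $n_i$-close. Let $(m',V')$ be the moments of a design witnessing (1). Since $\psi_t$ is affine and $1$-Lipschitz, $\psi_t(m')\le b$.

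We have $\varepsilon\le b\le4$ and $n_i\le2T$, so $1/\tau\ge\lambda$. Thus $R\preceq G$, and clearly $R\preceq\tau I$. Multiply the matrix inequality in (1) by $R^{1/2}$ on both sides and take operator norms. Lemma 5.4 gives
$$\Delta^\top R\Delta\le\varepsilon^2\big(\tau+n_i\operatorname{tr}(GV')\big)\le\varepsilon^2(\tau+n_ib/\varepsilon)=2\varepsilon^2\tau .\tag{5}$$

For the bias,
$$\mathbb E_tr_t(c)=\langle V_tR\Delta,\ \ell_t-\beta_i\theta_t\rangle=\langle\Delta-R\Delta/\tau,\ \ell_t-\beta_i\theta_t\rangle .$$
By (5), $\|R\Delta/\tau\|^2\le\Delta^\top R\Delta/\tau\le2\varepsilon^2$. Since $\beta_i\in[0,1]$, we have $\|\ell_t-\beta_i\theta_t\|\le2$. The bias is therefore at most $2\sqrt2\,\varepsilon\le3\varepsilon$.

For the variance, condition on $a_t$. The vector $y_t-\beta_iS_{a_t}\theta_t$ has mean of norm at most $2$ and covariance at most $I$, so its second-moment matrix is at most $5I$. Hence
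$$\mathbb E_tr_t(c)^2\le5\Delta^\top RV_tR\Delta\le5\Delta^\top R\Delta\le10\,\varepsilon n_ib .\qquad∎$$

## B Proof of the master theorem (Theorem 5.3)

**Step 1: two supermartingales.** Fix a node $\nu$ of depth $i<H$ and a child $c$, and write $\eta=\eta_i$. For each alive child $c'$ of $\nu$, let
$$\mu_t(c')=\mathbb E_tr_t(c'),\qquad v_t(c')=\mathbb E_tr_t(c')^2,\qquad F_t(c')=1+\eta r_t(c')+\eta^2r_t(c')^2>0 .$$
Let $\bar\mu_t,\bar v_t,\bar F_t$ be their averages under $w_t$.

Since $(1+x+x^2)(1-x+x^2)\ge1$ for all real $x$,
$$\mathbb E_t\big[1/F_t(c)\big]\le e^{-\eta\mu_t(c)+\eta^2v_t(c)},\qquad\text{and also}\qquad \mathbb E_t\bar F_t\le e^{\eta\bar\mu_t+\eta^2\bar v_t}.$$
These bounds define two nonnegative supermartingales, which we stop if $c$ dies. By Markov's inequality, with probability at least $1-2\delta_i$, either $c$ is dead at round $T$ or
$$\sum_t\big(\eta\mu_t(c)-\eta^2v_t(c)\big)\le\log\omega_{T+1}(c)+\log\frac1{\delta_i},\qquad \sum_t\log\bar F_t\le\sum_t\big(\eta\bar\mu_t+\eta^2\bar v_t\big)+\log\frac1{\delta_i}.$$
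Take $\delta_i=\frac\delta{2H}\exp(-2^{i+2}L)$. By Condition 5.2, these events hold for all edges simultaneously with probability at least $1-\delta$.

**Step 2: one edge.** Suppose $c$ is alive at round $T$. Each update multiplies the total weight of the alive children of $\nu$ by $\bar F_t$, and deaths only reduce it. Hence $\log\omega_{T+1}(c)\le2^{i+2}L+\sum_t\log\bar F_t$. With $L'=L+\log(2H/\delta)$, we obtain
$$\sum_t\big(\mu_t(c)-\bar\mu_t\big)\le\eta\sum_t\big(v_t(c)+\bar v_t\big)+\frac{12\cdot2^iL'}\eta .$$
The last term is at most $480H\varepsilon TL'$, because $2^in_i=2^H\le2T$.

Write $\psi_t^\nu=\psi_t(q_t^\nu)$ and $\psi_t^c=\psi_t(q_t^c)$. We have $\sum_{c'}w_t(c')q_t^{c'}=q_t^\nu$, and $\psi_t$ is affine with gradient $\theta_t$. Lemma 5.5 therefore gives
$$\mu_t(c)-\bar\mu_t\ge\langle q_t^\nu-q_t^c,\ell_t\rangle-\beta_i(\psi_t^\nu-\psi_t^c)-6\varepsilon,\qquad \eta\big(v_t(c)+\bar v_t\big)\le\frac\varepsilon H+\frac{3\psi_t^\nu+\psi_t^c}{4H}.$$
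Substituting the value of $\beta_i$,
$$\sum_t\langle q_t^\nu-q_t^c,\ell_t\rangle\le\sum_t\Big[\Big(1-\frac iH\Big)\psi_t^\nu-\Big(1-\frac{i+1}H\Big)\psi_t^c\Big]+7\varepsilon T+480H\varepsilon TL' .$$

**Step 3: telescoping.** Sum over the $H$ edges from the root to a leaf alive at round $T$. The brackets telescope to $\sum_t\psi_t(q_t)$. Finally, Lemma 5.4 gives $\psi_t(q_t)+\langle m_t-q_t,\ell_t\rangle\le\varepsilon d$, which proves the theorem. ∎

## C The lower bound

Throughout, $\Delta=u-v$, $h=\|\Delta\|$ and $\bar z=(u+v)/2$.

### C.1 Dual certificate (Lemma 6.2)

Let $\mathcal K'=\{(m,V)\in\mathcal K_x:\|m-\bar z\|\le\varepsilon\}$ and $\Phi=\{\phi\in B:\langle\phi,\Delta\rangle=\varepsilon\}$. The pair $(u,v)$ is not $(n-1)$-close. So for each $(m,V)\in\mathcal K'$, some $\phi$ satisfies
$$\langle\phi,\Delta\rangle^2>\varepsilon^2\big(\|\phi\|^2+(n-1)\phi^\top V\phi\big).$$
After rescaling, $\phi\in\Phi$ and $\phi^\top V\phi\le1/(n-1)\le2/n$. The function $\phi^\top V\phi$ is convex in $\phi$ and linear in $V$. By the minimax theorem, a single $\phi\in\Phi$ satisfies $\phi^\top V\phi\le2/n$ on all of $\mathcal K'$.

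Now take $(m,V)\in\mathcal K_x$ with $r=\|m-\bar z\|>\varepsilon$. Mixing it with weight $\varepsilon/r$ into a design of mean $\bar z$ gives a point of $\mathcal K'$. Thus $\phi^\top V\phi\le2r/(\varepsilon n)$. In all cases,
$$\max_{(m,V)\in\mathcal K_x}\ \min_{\theta\in B}\ \Big\{\frac{\varepsilon n}2\phi^\top V\phi-\varepsilon-\langle\theta,m-\bar z\rangle\Big\}\le0 .$$
Exchanging the maximum and the minimum gives (3). ∎

### C.2 One phase (Proposition 6.3)

Since $N_\varepsilon(u,v)\ge1$, we have $h>\varepsilon$. The bracket in (4) equals
$$X:=\sum_t\langle z_{a_t}-\bar z,\ell_t\rangle+\tfrac12|\langle\Delta,\Lambda\rangle|-\tfrac\varepsilon{100}\|\Lambda\| .$$

**Case 1: $h\sqrt n>s\varepsilon n/6$.** This includes $n=1$. Play $\ell_t=\sigma_t\Delta/h$ with independent uniform signs $\sigma_t$. The first term of $X$ has mean zero. Khintchine's inequality gives
$$\mathbb EX\ge0.49\,h\sqrt{n/2}\ge h\sqrt n/4\ge s\varepsilon n/24 .$$

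**Case 2: $h\sqrt n\le s\varepsilon n/6$.** Take $\phi,\theta$ from Lemma 6.2 and draw one uniform sign $\sigma$. Let $M_t$ be the conditional mean of $\sigma$ given the actions and observations through round $t$, with $M_0=0$. The adversary computes it by Bayes' rule and plays
$$\ell_t=s\big(\theta/8+(\sigma-M_{t-1})\phi\big)+\zeta_t .$$
In the Gaussian model, $\zeta_t=0$. In the noiseless model, all coordinates of the $\zeta_t$ are independent with density $\xi\mapsto b^{-1}\cos^2(\pi\xi/(2b))$ on $[-b,b]$, where $b=1/(2\sqrt d)$. In both models $\|\zeta_t\|\le1/2$, so $\|\ell_t\|\le3s+1/2\le1$.

Let $\Gamma=\mathbb E\sum_t\|S_{a_t}\phi\|^2$.

*The learner's cost.* Given the learner's history and $a_t$, both $\sigma-M_{t-1}$ and $\zeta_t$ have mean zero. By (3),
$$\mathbb E\sum_t\langle z_{a_t}-\bar z,\ell_t\rangle\ge\frac{s\varepsilon n}8\Big(\frac\Gamma2-1\Big).\tag{6}$$

*The comparator's gain.* We can write $\langle\Delta,\Lambda\rangle=s\varepsilon n\sigma+Y+\langle\Delta,\sum_t\zeta_t\rangle$, where $Y$ is a function of the learner's history. Given that history, each value of $\sigma$ has probability at least $(1-|M_n|)/2$. Also $\mathbb E\|\sum_t\zeta_t\|\le\sqrt n/2$. The triangle inequality gives
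$$\tfrac12\mathbb E|\langle\Delta,\Lambda\rangle|\ge\frac{s\varepsilon n}2\big(1-\mathbb E|M_n|\big)-\frac{h\sqrt n}4,\qquad \frac\varepsilon{100}\mathbb E\|\Lambda\|\le\frac{3s\varepsilon n}{100}+\frac{h\sqrt n}{200}.\tag{7}$$

*Information.* Condition on the history before round $t$ and on $a_t$. Let $f_\pm$ be the densities of $y_t$ under $\sigma=\pm1$, with respect to a common measure, and let $p_\pm=(1\pm M_{t-1})/2$. By Bayes' rule, the conditional second moment of $M_t-M_{t-1}$ is
$$4p_+^2p_-^2\int\frac{(f_+-f_-)^2}{p_+f_++p_-f_-}\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le2\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .$$

In the Gaussian model, the two laws are translates by $e=2sS_{a_t}\phi$. In the noiseless model $S_{a_t}^2=S_{a_t}$, so they are the images under $S_{a_t}$ of two translates of the law of $\zeta_t$ that differ by $e$.

If $f$ is the relevant noise density, then
$$\big\|\sqrt f(\cdot-e)-\sqrt f\big\|_2^2\le\int\langle e,\nabla\sqrt f\rangle^2=\iota\|e\|^2,$$
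where $\iota=1/4$ in the Gaussian model and $\iota=\pi^2d$ in the noiseless model. Data processing and the orthogonality of martingale increments give $\mathbb EM_n^2\le8\iota s^2\Gamma$. Our choice of $s$ ensures $32\iota s^2\le1/4$. Hence $\Gamma\le4$ implies $\mathbb E|M_n|\le1/2$.

*Combining the bounds.* If $\Gamma\ge4$, the right side of (6) is at least $s\varepsilon n/8$. If $\Gamma<4$, it is at least $-s\varepsilon n/8$, and the leading term of (7) is at least $s\varepsilon n/4$. In either case,
$$\mathbb EX\ge s\varepsilon n\Big(\frac18-\frac3{100}\Big)-0.255\,h\sqrt n\ge s\varepsilon n\,(0.095-0.0425)\ge\frac{s\varepsilon n}{24}.\qquad∎$$

## D Explicit rates

### D.1 Proof of Proposition 4.3

Take an $(\varepsilon/100)$-shattered tree. Give a node the color $j\ge0$ if the distance between its labels lies in $(2^j\varepsilon,2^{j+1}\varepsilon]$. There are $O(\log(2/\varepsilon))$ colors, and uncolored nodes have weight zero.

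Let $D_j(\nu)$ be the largest depth of a complete binary tree that embeds in the subtree at $\nu$ with all branching nodes of color $j$. An embedded tree is itself shattered, so $D_j\le\mathrm{fat}_{2^j\varepsilon}(\Pi)$.

No $D_j$ increases along a path. At a node of color $j$, some child has strictly smaller $D_j$. Always moving to such a child gives a path of weight at most
$$\sum_j\mathrm{fat}_{2^j\varepsilon}(\Pi)\,\bar N_\varepsilon(2^{j+1}\varepsilon)\lesssim\Omega_\varepsilon\log(2/\varepsilon).$$

For the lower bound, take $\|u-v\|\le h$ with $h$ below a small constant. Choose $\asymp h^{-p}$ smooth bumps $\chi_j:[0,1]^k\to[0,1]$ with disjoint supports of width $Ch^{1/\alpha}$, each equal to $1$ at a rational center. For large $C$, all maps $u+(v-u)\sum_j\sigma_j\chi_j$ with $\sigma_j\in\{0,1\}$ belong to the Hölder class. They shatter a complete tree of depth $\asymp h^{-p}$ with labels $u,v$ at every node. For larger $h$, the constant policies $u,v$ shatter a tree of depth one. Taking suprema gives $W_\varepsilon(\Pi)\gtrsim\Omega_\varepsilon$. ∎

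### D.2 Proof of Corollary 4.4

The first row is immediate. For the others, we prove the upper bounds on $\bar N_\varepsilon(h)$ for $h\ge\varepsilon$, and the lower bounds for $C\varepsilon\le h\le c$. Monotonicity extends the lower bounds to $h\le2$.

**Upper bounds.** Let $\Delta=u-v$ with $\|\Delta\|\le h$, and let $\bar z$ be the midpoint. We use the following fact. If a fixed design $Q$ gives positive mass to every action in a face $E$, then $\Delta\Delta^\top\preceq C\|\Delta\|^2V(Q)$ for all $\Delta\in O(E)$.

*Vertex observable games.* Write $\bar z$ as a mixture of vertices, and at each vertex use the uniform design on its actions. Then $\Delta\Delta^\top\preceq Ch^2V(Q)$, so $N_\varepsilon(u,v)\lesssim h^2/\varepsilon^2$.

*Globally observable games.* Mix the uniform design, with weight $\varepsilon/2$, into a design of mean $\bar z$. The mean moves by at most $\varepsilon$, and $\Delta\Delta^\top\preceq C(h^2/\varepsilon)V(Q)$. So $N_\varepsilon(u,v)\lesssim h^2/\varepsilon^3$.

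*Locally observable games.* For actions $a,a'$, let $E$ be the face whose relative interior contains $(z_a+z_{a'})/2$. This midpoint is the mean of a design $Q_{aa'}$ that gives positive mass to all actions in $E$. The edges of $E$ span $\operatorname{lin}(E)$, so $z_a-z_{a'}\in O(E)$. Hence
$$(z_a-z_{a'})(z_a-z_{a'})^\top\preceq CV(Q_{aa'}).$$

Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, with the constant depending only on the constraint matrix. It gives designs $P_u,P_v$ with means $u,v$ and total variation distance $\mu\le Ch$. Let $\gamma$ couple the positive and negative parts of $P_u-P_v$, so that $\Delta=\sum\gamma_{aa'}(z_a-z_{a'})$ and $\sum\gamma_{aa'}=\mu$.

The design $Q=\min(P_u,P_v)+\sum\gamma_{aa'}Q_{aa'}$ has mean $\bar z$. By Cauchy–Schwarz,
$$\Delta\Delta^\top\preceq\mu\sum\gamma_{aa'}(z_a-z_{a'})(z_a-z_{a'})^\top\preceq ChV(Q).$$
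Thus $N_\varepsilon(u,v)\lesssim h/\varepsilon^2$.

**Lower bounds.** Since $V(Q)\preceq I$, any pair at distance $h$ has $N_\varepsilon(u,v)\ge h^2/\varepsilon^2-1$. This settles the second row.

For the remaining rows, take a face $E$, a point $u\in E$ and a unit vector $e\notin O(E)$ such that $v=u+he\in\mathcal Z$ for small $h$. Choose a unit vector $\phi\perp O(E)$ with $\langle\phi,e\rangle=c_0>0$.

Some affine function vanishes on $E$ and is at least $1$ at every action outside $E$. So a design with mean within $\varepsilon$ of $\bar z$ puts mass $O(\varepsilon+\operatorname{dist}(\bar z,E))$ outside $E$. Actions in $E$ have $S_a\phi=0$. Testing (1) against $\phi$ gives
$$c_0^2h^2\le\varepsilon^2\Big(1+Cn\big(\varepsilon+\operatorname{dist}(\bar z,E)\big)\Big).$$

- If the game is not vertex observable, take $E$ to be an offending vertex, with $e$ pointing to a suitable other vertex. The distance is at most $h$, so $n\gtrsim h/\varepsilon^2$.
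- If it is not locally observable, take $E$ to be an offending edge, with $e$ along it. The distance is zero, so $n\gtrsim h^2/\varepsilon^3$.
- If it is not globally observable, take $E=\mathcal Z$. Then $\phi^\top V(Q)\phi=0$ for all $Q$, and no finite $n$ works.

Maximizing $h^{-p}\bar N_\varepsilon(h)$ gives $\Omega_\varepsilon\asymp\varepsilon^{-\kappa}$ in the three middle rows, with $\kappa=\max\{2,p\}$, $\max\{2,p+1\}$ and $\max\{3,p+1\}$ respectively. In the last row, $W_\varepsilon(\Pi)=\infty$ for some fixed $\varepsilon>0$. Proposition 4.3 and Theorem 4.1 complete the proof. ∎

### D.3 Proof of Corollary 4.5

Let $Q$ be the average of two designs with means $u$ and $v$, and let $\Delta=u-v$. By the feedback assumption and Jensen's inequality,
$$V(Q)\succeq\tfrac12(uu^\top+vv^\top)\succeq\tfrac14\Delta\Delta^\top .$$
Hence $N_\varepsilon(u,v)\le\lceil4/\varepsilon^2\rceil$. The argument for globally observable games also applies, using the uniform design on finitely many actions whose vectors $z_a$ span $\operatorname{span}\mathcal Z$. Together, for $h\ge\varepsilon$,
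$$\bar N_\varepsilon(h)\lesssim\min\Big\{\frac1{\varepsilon^2},\frac{h^2}{\varepsilon^3}\Big\}\asymp\frac{h^2}{\varepsilon^2(h^2+\varepsilon)} .\tag{8}$$

On the sphere, take unit vectors $u,v$ at distance $h\le1$. The vectors $\phi=\Delta/h$ and $e=\bar z/\|\bar z\|$ are orthonormal, and $\|\bar z\|\ge1-h^2/4$. Every unit vector $z$ satisfies
$$\langle z,\phi\rangle^2\le1-\langle z,e\rangle^2\le2(1-\langle z,e\rangle).$$
So a design with mean within $\varepsilon$ of $\bar z$ has $\phi^\top V(Q)\phi\le h^2/2+2\varepsilon$. Testing (1) against $\phi$ gives
$$h^2\le\varepsilon^2\big(1+n(h^2/2+2\varepsilon)\big).$$
Thus (8) is tight on the sphere for $h\ge2\varepsilon$.

The product of $h^{-p}$ and (8) is largest at $h\asymp\sqrt\varepsilon$ when $p\le2$, and at $h\asymp\varepsilon$ when $p\ge2$. Its maximum has order $\varepsilon^{-\kappa}$ with $\kappa=\max\{2+p/2,\ p+1\}$. Since
$$1-\frac1\kappa=\max\Big\{\frac{p+2}{p+4},\ \frac p{p+1}\Big\},$$
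Proposition 4.3 and Theorem 4.1 give both claims. ∎
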